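# A NONEXISTENCE THEOREM FOR THE IMPLICIT COMPLEMENTARITY PROBLEM OF FINITE-HORIZON STOPPING GAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Two players observe a Brownian motion on a finite time interval. Either may stop it, and each weakly prefers that the other do so. The equilibrium conditions form an implicit complementarity problem of parabolic type. In every dimension we construct bounded smooth payoffs for which this problem has no solution, even if stopping rates are replaced by arbitrary multiplicative functionals. Thus a finite-horizon war of attrition may have no Markov-perfect equilibrium in independently randomized stopping times. In the example the preference is strict except at the final time and on a countable set.

**KEY WORDS AND PHRASES.** Implicit Complementarity Problem, Stopping Games, Markov-Perfect Equilibrium, Nonexistence.

**2020 AMS SUBJECT CLASSIFICATION CODES.** 49J40, 90C33, 91A55, 60G40.

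## 1. INTRODUCTION.

The Implicit Complementarity Problem arose from the work of Bensoussan and Lions on stochastic control [2], and optimal stopping is one of its main applications. Isac and Goeleven [10] obtained existence theorems in Banach spaces by solving the problem on compact parts of a cone and passing to the limit, under assumptions of coercivity and continuity. One may ask whether, for stopping problems, a solution survives without such assumptions once the cone is suitably enlarged.

For two decision makers with unrelated payoffs, the problem was formulated by Bensoussan and Friedman [1]. Existence results under additional conditions on the payoffs are in [1], [4], [6], [13]. Hamadène and Zhang [8] constructed Nash equilibria which need not be Markovian.

The closest results are due to Christensen and Schultz [5] and to Décamps, Gensbittel and Mariotti [7]. They treat the *war of attrition*, in which the payoff $g_i$ from stopping is at most the payoff $G_i$ received when the opponent stops. For a time-homogeneous linear diffusion and continuous time-independent payoffs, under integrability and boundary conditions, they prove that a Markov-perfect equilibrium exists in randomized stopping times. A finite horizon is not covered by these theorems. In discrete time it is the easy case, since backward induction applies.

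We show that in continuous time the finite-horizon statement is false, already for Brownian motion on the line and $C^\infty$ payoffs (Theorem 2). The method of [10] still solves every truncated problem and gives approximate equilibria (Theorem 1), so it is the passage to the limit that fails.

It is known that rapidly oscillating strategies can converge to a correlated one and so destroy existence; see Harris, Reny and Robson [9], Levy [11], and Levy and McLennan [12] for games in discrete time. We use this idea. Our task is to force such oscillations in *every* equilibrium, with only two players who can do nothing but stop.

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARIES.

Throughout, $i\in\{1,2\}$ and $j=3-i$. Under $P_{s,x}$, the process $X$ is a standard Brownian motion in $\mathbb R^d$ with $X_s=x$. Its semigroup is denoted by $H_t$.

A *game* on $[p,q]$ is given by bounded continuous functions $g_i\le G_i$ on $[p,q]\times\mathbb R^d$ and a bounded measurable terminal payoff $y=(y_1,y_2)$. If the players choose $\tau_1,\tau_2\in[p,q]\cup\{\infty\}$, player $i$ receives

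$$
\begin{cases}
g_i(\tau_i,X_{\tau_i})&\text{if }\tau_i\le\tau_j,\ \tau_i<\infty,\\
G_i(\tau_j,X_{\tau_j})&\text{if }\tau_j<\tau_i,\\
y_i(X_q)&\text{if }\tau_1=\tau_2=\infty.
\end{cases}
$$

Ties are treated as in [5], [7].

Suppose first that the players stop at bounded rates $a_i(t,x)\ge0$. Their expected payoffs $u=u^a$ are the bounded mild solution of

$$(\partial_t+\tfrac12\Delta)u_i+a_i(g_i-u_i)+a_j(G_i-u_i)=0,\qquad u(q,\cdot)=y. \tag{1}$$

The equilibrium conditions are

$$a_i\ge0,\qquad u_i-g_i\ge0,\qquad a_i(u_i-g_i)=0. \tag{2}$$

Where $u_1\ne G_1$ and $u_2\ne G_2$, the rates can be eliminated. Then (2) is the Implicit Complementarity Problem $S(u)\ge0$, $T(u)\ge0$, $\langle S(u),T(u)\rangle=0$, with

$$S_i(u)=\frac{(\partial_t+\frac12\Delta)u_j}{u_j-G_j},\qquad T_i(u)=u_i-g_i.$$

Bounded rates exclude hitting times and local times, so the cone of rates must be enlarged. A **Markov rule** is a family of $[0,1]$-valued random variables $M_{s,t}$, $p\le s\le t\le q$, such that:

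- 1°) $M_{s,t}$ is measurable for the usual augmentation of $\sigma(X_r:s\le r\le t)$;
- 2°) $t\mapsto M_{s,t}$ is nonincreasing and right-continuous;
- 3°) $M_{s,t}=M_{s,r}M_{r,t}$, $P_{s,x}$-almost surely, for all $s<r\le t$ and all $x$.

Started at time $s$, the rule stops at $\tau=\inf\{t\ge s:M_{s,t}\le\xi\}$, where $\xi$ is uniform on $(0,1)$ and $\inf\emptyset=\infty$. The variables $\xi_1,\xi_2$ of the two players and the process $X$ are independent. This is the notion of [7, Definition 2.4] for the process $(t,X_t)$, except that 3°) is required only at deterministic times.

An **equilibrium** (that is, a Markov-perfect equilibrium) is a pair of Markov rules such that, from every $(s,x)$ with $s<q$, neither player gains by changing to another randomized stopping time. The expected payoffs $u(s,x)$ are its *values*. The notion is invariant under parabolic changes of scale and under increasing affine changes of the payoffs.

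We say that player $i$ *stops at* $(t,x)$ if $\tau_i=t\le\tau_j$ and $X_t=x$. Put

$$L_i(t,x)=E_{t,x}\min\Big\{y_i(X_q),\ \inf_{t\le r\le q}G_i(r,X_r)\Big\}.$$

**PROPOSITION 1.** Every equilibrium has the following properties:

- 1°) for $p<r<q$, its restriction to $[p,r]$ is an equilibrium for the terminal payoff $u(r,\cdot)$, with the same values;
- 2°) $u_i\ge\max(g_i,L_i)$;
- 3°) from any starting point, player $i$ almost surely stops only at points where $g_i\ge L_i$.

**PROOF.** Given the path and the event $\tau_i>r$, the time $\tau_i$ has the law prescribed by the rule started at $r$. Hence, if nobody has stopped by time $r$, the conditional expected payoff is $u(r,X_r)$. A deviation on $[p,r]$ extends to $[p,q]$ by returning to one's rule at time $r$, with a new uniform variable. This proves 1°).

For 2°), use the deviations $\tau_i=s$ and $\tau_i=\infty$.

For 3°), replace $\tau_i$ by $\infty$ whenever $g_i<L_i$ at $(\tau_i,X_{\tau_i})$. The outcome changes only if $\tau_i\le\tau_j$. In that case, by the strong Markov property, the new conditional expected payoff is at least $L_i>g_i$. So this event is null. ∎

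The next result is a routine adaptation of [10, Theorem 2]. It is not used in Section 3.

**THEOREM 1.** Suppose that each $g_i$ is uniformly continuous and $y_i\ge g_i(q,\cdot)$. Then every bounded solution of (1), (2) gives an equilibrium. Moreover, for each $n$ there are rates in $K_n=\{a:0\le a_i\le n\}$ against which no player can gain more than $\varepsilon_n$, from any starting point, where $\varepsilon_n\to0$.

**PROOF.** Give $K_n$ the weak topology of $L^2(\mu)^2$, where $\mu$ is finite and equivalent to Lebesgue measure. Then $K_n$ is compact, convex and metrizable.

Let $a^m\to a$ in $K_n$. The zero-order terms in (1) are bounded, so along a subsequence they converge weakly*. By Duhamel's formula $u^{a^m}$ converges pointwise and boundedly, and the limit solves (1) for $a$. Thus $a\mapsto u^a-g$ is strongly continuous, that is, weak-to-norm continuous.

The map $a\mapsto\{a'\in K_n:\langle a'-a,u^a-g\rangle<0\}$ has convex values, open preimages and no fixed point. By Browder's theorem [3] (Theorem 1 of [10]), one of its values is empty. For this $a$ we have, almost everywhere, $a_i=0$ where $u_i>g_i$ and $a_i=n$ where $u_i<g_i$.

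If player $i$ changes to a bounded adapted rate $\gamma\ge0$, his gain is, by (1),

$$E_{s,x}\int_s^q e^{-\int_s^t(\gamma+a_j)}(\gamma-a_i)(g_i-u_i)\,dt.$$

This is nonpositive for $\gamma\le n$, and for every $\gamma$ if (2) holds.

Finally, a stopping time $\sigma$ may be replaced by the rate $n1_{\{t\ge\sigma\}}$. Since $G_i\ge g_i$ and $y_i\ge g_i(q,\cdot)$, the loss is at most the expected oscillation of $g_i(t,X_t)$ during an exponential time of mean $1/n$ after $\sigma$. This tends to $0$ uniformly. ∎

We shall use three standard facts. The operator $H_s$ is injective on $L^\infty$. If $|f|\le1$ and $|\alpha|=k$, the Hermite formula gives

$$|\partial^\alpha H_sf|\le s^{-k/2}\sqrt{k!}. \tag{3}$$

Finally,

$$P_{s,x}\Big(\sup_{s\le t\le s+\delta}|X_t-x|\ge h\Big)\le2d\,e^{-h^2/(2d\delta)}. \tag{4}$$

## 3. PRINCIPAL RESULTS.

**THEOREM 2.** For every $d\ge1$ there exist $g_i,G_i\in C^\infty([0,1]\times\mathbb R^d)$, bounded together with each of their derivatives, such that:

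- 1°) $g_i\le G_i$, with strict inequality for $t<1$ outside a countable set;
- 2°) $g_i(1,\cdot)=G_i(1,\cdot)=0$;
- 3°) the game with terminal payoff $0$ has no equilibrium.

The game is assembled from elementary games on $[-1,1]$. We call the terminal payoff of such a game its *input*, and the value $u(-1,\cdot)$ of any equilibrium an *output*. A *detector* turns a small nonzero input into a loss for at least one player. Two *relays* pass this loss to both players. A *switch* then gives an output close to $(1,1)$, although none of its outputs equals $(1,1)$. Infinitely many repetitions of this chain will be contradictory.

Let $Y$ be the set of measurable pairs $y$ with $|y_1|,|y_2|\le1$ and $y_1+y_2\le0$. Put $t_0=1/(4d)$ and

$$\|y\|=\sup_x\,e^{-|x|}\max_i|H_{1-t_0}y_i(x)|.$$

This is a norm on pairs of $L^\infty$ functions. By (3), bounded pointwise convergence to $0$ implies convergence to $0$ in this norm.

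Each elementary game will satisfy

$$-2\le g_i\le0,\qquad \max(g_i,-1)\le G_i\le2,\qquad (g_i,G_i)=(-2,0)\ \text{ for }|t|\ge t_0.$$

Inputs always belong to $Y$. By Proposition 1, $u_i\ge-1$, and player $i$ does not stop where $g_i=-2$. In the detector and the relays we shall have $G_i\le0$, so there $u(t,\cdot)\in Y$ for all $t$.

Lemmas 2, 3 and 5 concern sequences of equilibria accompanied by positive numbers $\eta\to0$. We omit the index and put $\Lambda=\log(1/\eta)$. Estimates are asserted for small $\eta$, and the positive constants $c,C$ do not depend on the index. Let $B$ be the unit ball. A sequence of pairs $v\in Y$ is **small** if

$$-C\eta e^{|x|}-e^{-c\Lambda^{1/9}}\le v_i(x)\le C\eta e^{|x|}\qquad(i=1,2).$$

Its component $i$ is **marked** if $\int_Bv_i^-\ge\eta^{o(1)}$. If both properties hold, then on every fixed ball

$$H_sv_i\le C\eta-c\int_Bv_i^-\le-\eta^{o(1)}\le-\eta\qquad(\tfrac12\le s\le2). \tag{5}$$

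Fix a smooth function $\zeta(t,x)$ with values in $[0,1]$, equal to $1$ near the origin and supported in $\{|t|<t_0,\ |x|<1\}$.

**The detector.** Let $n_0$ be large, depending only on $d$ and $\zeta$. For $n\ge n_0$ put

$$t_n=-n^{-30},\qquad\delta_n=n^{-32},\qquad h_n=n^{-12},\qquad\theta_n=e^{-2n^4}.$$

Let $I_n$ be the cube of side $n^{-3}$ centered at $(1/n,0,\dots,0)$. Divide it into cells of side $h_n$ and give these to the two players as on a checkerboard. The *box* of a cell is the product of $[t_n-\delta_n,t_n+\delta_n]$ with the concentric closed cube of side $h_n/2$. Its *core* is the concentric cube of side $h_n/4$. These boxes have *level* $n$.

All boxes lie in $\{t<0,\ \zeta=1\}$. A box of level $n$ is later in time than all boxes of lower level. Its spatial distance from every other box of level at least $n$ is at least $h_n/2$.

Call a path starting in a box of level $n$ *quiet* if it moves less than $h_n/8$ during the next $2n^{-30}$ units of time. A quiet path meets no other box, and by (4),

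$$P(\text{the path is not quiet})\le e^{-n^5}. \tag{6}$$

Define smooth functions

$$\kappa(t)=e^{-|t|^{-1/60}},\qquad b(t,x)=\kappa(t)+e^{-|x|^{-1/2}}.$$

We have $b\le1$ on the support of $\zeta$. On boxes of level $n$,

$$\tfrac12e^{-\sqrt n}\le\kappa\le b\le3e^{-\sqrt n}. \tag{7}$$

For a box $R$ of level $n$, write $\theta_R=\theta_n$. Rescale a fixed bump function to obtain $0\le\beta_R\le1$, supported in $R$ and equal to $1$ on the core at time $t_n$. The detector has payoffs

$$g_i=-2\zeta b-2(1-\zeta)+\sum_{R\text{ of }i}\beta_R(2b-\theta_R),\qquad G_i=-\kappa\sum_{R\text{ of }j}\beta_R.$$

They are smooth, since each derivative of a term of level $n$ is $O(n^Ce^{-\sqrt n})$. We have $g_i<G_i$ except at the origin, and

$$g_i+g_j\le g_i+G_j\le-\kappa(t). \tag{8}$$

The first lemma is a form of propagation of smallness, proved by the classical method of polynomial approximation.

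**LEMMA 1.** Let $y\in Y$, $w(t,\cdot)=H_{1-t}y$ and $n\ge n_0$. If $\|y\|>e^{-n}$, there is a box of level $n$, belonging to some player $i$, throughout which $w_i<-e^{-n^4}$.

**PROOF.** Put $\varepsilon=e^{-n^4}$ and suppose that there is no such box. Fix $i$. Every box of $i$ of level $n$ contains a point where $w_i\ge-\varepsilon$. Since $w_1+w_2\le0$, every box of $j$ of level $n$ contains a point where $w_i\le\varepsilon$.

Let $f=w_i(t_n,\cdot)$ and $m_k=\max_{|\alpha|=k}\sup_{I_n}|\partial^\alpha f|$. Let $Q$ be the Taylor polynomial of $f$ of degree less than $D=4n^4$ at the center of $I_n$. For $|\alpha|=k\le D/2$, (3) gives on $I_n$

$$|\partial^\alpha(f-Q)|\le(dn^{-3})^{D-k}\frac{\sqrt{D!}}{(D-k)!}\le(2dn^{-3})^{D/2}\le\varepsilon.$$

Markov's inequality states that $\sup|P'|\le(2D^2/\ell)\sup|P|$ for a polynomial $P$ of degree at most $D$ on an interval of length $\ell$. Applying it to $Q$ in each variable, with $K=32n^{11}$, we obtain

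$$m_k\le K^k(m_0+2\varepsilon)\qquad(k\le2n^4). \tag{9}$$

Since $\partial_tw=-\frac12\Delta w$, (3) also gives $|\partial_t^mw_i|\le m!\,(4d/3)^m$ for $t\le t_0$. Hence, for such $t$,

$$\Big|w_i(t,x)-\sum_{k<m}\frac{(t_n-t)^k}{2^kk!}\Delta^kf(x)\Big|\le\Big(\frac{4d}3|t-t_n|\Big)^m. \tag{10}$$

Take $m=n^4$ in (10) and use (9). On the boxes of level $n$ we get

$$|w_i(t,x)-f(x)|\le\big(e^{d\delta_nK^2/2}-1\big)(m_0+2\varepsilon)+\varepsilon.$$

The oscillation of $f$ on two adjacent cells is at most $Ch_nK(m_0+2\varepsilon)$. Both $\delta_nK^2$ and $h_nK$ are $O(1/n)$. The points found in the first paragraph therefore give

$$m_0\le2\varepsilon+\frac Cn(m_0+2\varepsilon).$$

So $m_0\le3\varepsilon$, and (9) yields $m_k\le e^{-n^4/2}$ for $k\le2n^3$.

Now expand $\partial^\alpha f$ to order $n^3$ at the center of $I_n$. For $|\alpha|\le2n$ and $|x|\le n$,

$$|\partial^\alpha f(x)|\le e^{-n^4/2}e^{d(n+1)}+\big(d(n+1)\big)^{n^3}\frac{\sqrt{(n^3+2n)!}}{(n^3)!}\le e^{-n^3}.$$

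Here the second summand is at most $(Cn^{-1/2})^{n^3}(2n^3)^n$.

Finally, (10) with $t=t_0$ and $m=n$ gives

$$|w_i(t_0,x)|\le Ce^{-n^3}+(0.35)^n\le e^{-n}\qquad(|x|\le n).$$

For $|x|>n$ we have $e^{-|x|}|w_i|\le e^{-n}$. As $i$ was arbitrary, $\|y\|\le e^{-n}$, a contradiction. ∎

**LEMMA 2.** If the inputs of the detector satisfy $0<\|y\|=\eta\to0$, then the outputs are small. Along a subsequence, one of their components is marked.

**PROOF.** Let $w$ be as in Lemma 1. Nobody stops on $[t_0,1]$, so $u(t_0,\cdot)=w(t_0,\cdot)$.

We first locate the stops. If $i$ stops at $(t,x)$, this point is in the support of $\zeta$. Proposition 1 on $[-1,t_0]$ gives

$$g_i(t,x)\ge-C\eta-E_{t,x}\sup_{r\ge t}|G_i(r,X_r)|.$$

There are two cases.

I) The point is in no box of $i$. Then $g_i\le-2b$, and the supremum is at most $\kappa(t)\le b$. Hence $b\le C\eta$, and the point belongs to

$$Z=\{|t|\le2\Lambda^{-60},\ |x|\le2\Lambda^{-2}\}.$$

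II) The point is in a box of $i$ of level $m$. Then $g_i\le-\theta_m$, and $G_i$ vanishes along quiet paths. By (6), $\theta_m\le C\eta+e^{-m^5}$. Hence $m\ge c\Lambda^{1/4}$, and (7) gives $b\le3e^{-c\Lambda^{1/8}}$.

In either case $\zeta=1$ at the point, and both players receive payoffs in $[-2b,0]\subset[-e^{-\Lambda^{1/9}},0]$. Since $|u_i(t_0,x)|\le\eta e^{|x|}$, the outputs are small.

Now let $n=\lfloor\Lambda\rfloor+1$, and take the box $R$ and the player $i$ given by Lemma 1. Start at $(t_n,x)$, with $x$ in the core of $R$. Put $t'=t_n+\delta_n$, and let $F$ be the event that nobody has stopped by time $t'$.

A quiet path stays in $R$ until $t'$ and meets no other box. It also avoids $Z$, because $|X_t|\ge1/(2n)$ until the time $n^{-30}>2\Lambda^{-60}$. So on quiet paths nobody stops after $t'$. All payoffs at a stop are nonpositive, and therefore

$$-\theta_n=g_i(t_n,x)\le u_i(t_n,x)\le E[w_i(t',X_{t'});F]+e^{-n^5}\le-e^{-n^4}P(F)+3e^{-n^5}.$$

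Thus $P(F)\le\frac12$.

By (7) and (8), a stop at any time in $[-1,t']$ gives a total payoff at most $-\frac12e^{-\sqrt n}$. Hence $u_1+u_2\le-\frac14e^{-\sqrt n}$ on the core at time $t_n$. Elsewhere $u_1+u_2\le0$. Considering the paths which are in the core at time $t_n$, we obtain

$$(u_1+u_2)(-1,x)\le-c\,h_n^de^{-\sqrt n}=-\eta^{o(1)}\qquad(x\in B).$$

The last assertion follows. ∎

**The relays.** Relay $i$ has payoffs

$$g_i=-\zeta\cdot(t^2+|x|^2)-2(1-\zeta),\qquad G_i=0,\qquad g_j=-2,\qquad G_j=-\zeta.$$

**LEMMA 3.** Suppose that the inputs of relay $i$ are small. Then:

- 1°) the outputs are small;
- 2°) a component marked in the inputs is marked in the outputs;
- 3°) if component $i$ is marked in the inputs, then component $j$ is marked in the outputs.

**PROOF.** Player $j$ never stops. By Proposition 1, player $i$ stops only where $t^2+|x|^2\le\rho^2$, for some $\rho=e^{-c\Lambda^{1/9}}$. Every stop therefore pays $-1$ to player $j$.

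From any point $(-1,x)$, the probability of reaching this region is at most $C\rho^{1/3}$. Indeed, a path which reaches it either has $|X_{-\rho}|\le2\rho^{1/3}$ or moves at least $\rho^{1/3}$ during $[-\rho,\rho]$. Since payoffs at a stop lie in $[-2,0]$, this proves 1°).

Paths which stay outside $B$ during $[-t_0,t_0]$ are not stopped. For $x\in B$, the law of $X_1$ under $P_{-1,x}$, restricted to these paths, has density at least $c$ on $B$. So $u_l(-1,x)\le C\eta-c\int_By_l^-$ for $l=1,2$, which gives 2°).

For 3°), (5) gives $H_1y_i\le-m$ on $B$, where $m=\eta^{o(1)}$ and $m\to0$. Let $|x|^2\le m/2$, and let $\pi$ be the probability of a stop when the game starts at $(0,x)$. Then

$$-m/2\le g_i(0,x)\le u_i(0,x)\le H_1y_i(x)+\pi\le-m+\pi.$$

Hence $\pi\ge m/2$ and $u_j(0,x)\le C\eta-\pi\le-m/4$.

In the game on $[-1,0]$, player $j$ thus receives at most $-m/4$ when $|X_0|^2\le m/2$, and at most $C\eta e^{|X_0|}$ otherwise. It follows that $u_j(-1,\cdot)\le C\eta-cm^{1+d/2}$ on $B$. ∎

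**The switch.** Let $\zeta_0(t)$ be smooth, with values in $[0,1]$, equal to $1$ near $0$ and supported in $|t|<\min(t_0,e^{-20})$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $0<|t|<e^{-20}$ put

$$N(t)=\log\log\log\frac1{|t|},\qquad\varphi_1=\chi\big(N(t)\sin(N(t)\sin x_1)\big),\qquad\varphi_2=1-\varphi_1,$$

$$f_i=\varphi_i\,e^{-|t|^{-1/30}}+\varphi_j\,e^{-|t|^{-1/900}}.$$

Set $f_i(0,\cdot)=0$. Each derivative of $\varphi_i$ is bounded by a power of $1/|t|$, uniformly in $x$, so $f_i$ is smooth. The switch has payoffs

$$g_i=-\zeta_0f_i-2(1-\zeta_0),\qquad G_i=2\zeta_0.$$

The total payoff is always at most $2$. It equals $2$ only if exactly one player stops, and does so at time $0$.

**LEMMA 4.** For an input in $Y$, no output of the switch equals $(1,1)$ almost everywhere.

**PROOF.** Suppose that some output does. For almost every $x$ we then have $\min(\tau_1,\tau_2)=0$ and $\tau_1\ne\tau_2$, $P_{-1,x}$-almost surely. The two times are independent given the path. Hence $M^1_{-1,r}=1$ for $r<0$, and $(M^1_{-1,0},M^2_{-1,0})$ is $(0,1)$ or $(1,0)$. Player 1 receives $2M^1_{-1,0}$.

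By the multiplicative property, $M^1_{-1,0}=M^1_{r,0}$ for every $r\in(-1,0)$. So $M^1_{-1/2,0}$ is almost surely a function of the path on $[r,0]$, for $r$ arbitrarily close to $0$.

The law of $(X_{-t})_{0\le t\le1/2}$ is equivalent to that of a Brownian motion with Gaussian initial distribution. By Blumenthal's zero-one law, $M^1_{-1/2,0}=1_A(X_0)$ almost surely, for a Borel set $A$. These laws are equivalent for different $x$, so the same $A$ serves for all of them.

We conclude that $2H_11_A=1$. By the injectivity of $H_1$, $1_A=\frac12$ almost everywhere, which is absurd. ∎

**LEMMA 5.** If the inputs of the switch are small and both components are marked, then the outputs converge pointwise to $(1,1)$.

**PROOF.** Put $\sigma=\Lambda^{-60}$ and $\sigma'=\Lambda^{-2}$. Since $G_i\ge0$,

$$u_i(t,x)\ge L_i(t,x)\ge-C\eta e^{|x|}-e^{-c\Lambda^{1/9}}. \tag{11}$$

For $|x|\le\Lambda/2$, the right side exceeds $-e^{-\Lambda^{1/15}}$. On the other hand, $g_i\le-e^{-\Lambda^{1/15}}$ in each of the cases

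$$\text{a) }\ |t|\ge\sigma',\qquad\qquad\text{b) }\ \sigma\le t\le\sigma'\ \text{ and }\ \varphi_i(t,x)=0. \tag{12}$$

So player $i$ does not stop at such points if $|x|\le\Lambda/2$.

Let $\nu=N(\sigma')$. Then $\nu\to\infty$, and $N(t)=\nu+o(1)$ uniformly on $[\sigma,\sigma']$. Fix a small $\varepsilon>0$; constants may now depend on it. Put

$$A=\{x:|x|\le1/\varepsilon,\ \sin(\nu\sin x_1)\ge3\varepsilon\}.$$

For $t\in[\sigma,\sigma']$, we have $\varphi_1=1$ and $\varphi_2=0$ within distance $\varepsilon/\nu$ of $A$.

Start at $(\sigma,x)$ with $x\in A$. By (4), outside an event of probability at most $\eta^2$, the path moves less than $\varepsilon/\nu$ before time $\sigma'$ and satisfies $|X_t|\le\Lambda/2$ up to time $1$. On these paths, by (12), player 2 does not stop at all, and player 1 does not stop after $\sigma'$.

Let $F$ be the event that nobody has stopped by time $\sigma'$. Using $g_1\le0$ and (5), we obtain

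$$-e^{-\Lambda^2}=g_1(\sigma,x)\le u_1(\sigma,x)\le E[H_{1-\sigma'}y_1(X_{\sigma'});F]+C\eta^2\le-\eta P(F)+C\eta^2.$$

Hence $P(F)\le C\eta$. With probability at least $1-C\eta$, player 1 stops alone by time $\sigma'$. Therefore

$$u_2(\sigma,\cdot)\ge2-C\eta\quad\text{on }A. \tag{13}$$

Now start at a fixed point $(-1,x)$. By (12), the probability of a stop by time $-\sigma'$ tends to $0$. On $[-\sigma',\sigma]$ we have $G_2=2\ge u_2$, so Proposition 1 gives $u_2(-\sigma',\cdot)\ge H_{\sigma+\sigma'}u_2(\sigma,\cdot)$. Together with (11) and (13), this yields

$$u_2(-1,x)\ge2P_{-1,x}(X_\sigma\in A)-o(1).$$

The law of $X_\sigma$ converges in total variation to that of $X_0$, and the sine of the first coordinate of $X_0$ has a density. By the Riemann–Lebesgue lemma,

$$P_{-1,x}(X_\sigma\in A)\longrightarrow P_{-1,x}(|X_0|\le1/\varepsilon)\cdot\frac{|\{\alpha\in[0,2\pi]:\sin\alpha\ge3\varepsilon\}|}{2\pi}.$$

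Letting $\varepsilon\to0$, we get $\liminf u_2(-1,x)\ge1$. The set where $\sin(\nu\sin x_1)\le-3\varepsilon$ gives the same inequality for $u_1$. Since $u_1+u_2\le2$, the lemma follows. ∎

**PROOF OF THEOREM 2.** By translation in time, place the switch on $[0,2]$, relay 1 on $[2,4]$, relay 2 on $[4,6]$ and the detector on $[6,8]$. Call the resulting game $\Gamma$.

For $y\in Y$, let $\Phi(y)$ be the set of functions $x\mapsto(H_1z)(2x)$, where $z=u(0,\cdot)-(1,1)$ for some equilibrium of $\Gamma$ with terminal payoff $y$. Proposition 1, Lemma 4 and the injectivity of $H_1$ give

$$0<\|y'\|\le2\qquad\text{for all }y\in Y,\ y'\in\Phi(y). \tag{14}$$

With the convention $\sup\emptyset=0$, put

$$\omega(\delta)=\sup\{\|y'\|:\ y'\in\Phi(y),\ y\in Y,\ 0<\|y\|\le\delta\}.$$

This function is nondecreasing, and $\omega(\delta)\to0$ as $\delta\to0$. Indeed, take any sequence of equilibria of $\Gamma$ with $0<\|y\|\to0$. By Lemmas 2 and 3, along a subsequence the inputs of the switch are small and have both components marked. By Lemma 5, $z\to0$ pointwise and boundedly, so $\|y'\|\to0$ along that subsequence.

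Let $\omega^k$ denote the $k$-th iterate of $\omega$. We can choose numbers $0<r_k\le10^{-k}$ such that

$$\omega^k(2r_{k+1})\le1/k\qquad(k\ge1). \tag{15}$$

Put

$$\lambda_0=1,\qquad\lambda_k=r_k\lambda_{k-1},\qquad c_k=\sum_{m>k}\lambda_m,\qquad s_k=3-12\cdot4^{-k}.$$

We construct the game on $[0,3]$; a parabolic change of scale transfers it to $[0,1]$. For $k\ge1$, use on $[s_k,s_{k+1}]\times\mathbb R^d$ the coordinates

$$t=s_k+4^{-k}(t'+1),\qquad x=2^{-k}x',\qquad-1\le t'\le8.$$

For $t'\in[0,8]$, the payoffs are $c_k$ plus $\lambda_k$ times those of $\Gamma$. For $t'\in[-1,0]$, the pair $(g_i,G_i)$ depends only on time. It moves smoothly along the segment from $(c_{k-1}-2\lambda_{k-1},c_{k-1})$ to $(c_k-2\lambda_k,c_k)$ and is constant near both ends. At $t=3$ all payoffs are $0$.

On the $k$-th interval, derivatives of order $m\ge0$ are $O(4^{km}\lambda_{k-1})$, which tends to $0$ as $k\to\infty$. So the payoffs are smooth up to $t=3$, with bounded derivatives. For $t<3$, the equality $g_i=G_i$ can hold only at the origins of the detectors and relays. This proves 1°) and 2°).

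Suppose now that there is an equilibrium, with values $u$. Define

$$y^k_i(x)=\frac{u_i(s_{k+1},2^{-k}x)-c_k}{\lambda_k}\qquad(k\ge0).$$

From time $s_{k+1}$ on, the total payoff is at most $2c_k$, each payoff is at most $c_k+\lambda_{k+1}$, and $G_i\ge-\lambda_{k+1}$. Also $c_k\le2\lambda_{k+1}\le\lambda_k/5$. With Proposition 1, these bounds show that $y^k\in Y$.

For $k\ge1$, the equilibrium therefore induces on $t'\in[0,8]$ an equilibrium of $\Gamma$ with terminal payoff $y^k$. In particular $u_i\ge c_k-\lambda_k$ at $t'=0$. For $t'\in[-1,0]$ we have $g_i\le c_k-2\lambda_k$ and $G_i\ge c_k$, so nobody stops there. Since $c_{k-1}=c_k+\lambda_k$, it follows that

$$y^{k-1}\in r_k\Phi(y^k)\qquad(k\ge1).$$

By (14), $0<\|y^k\|\le2r_{k+1}$ for every $k\ge0$. As these norms are positive, the definition of $\omega$ gives $\|y^{k-1}\|\le\omega(\|y^k\|)$. Then (15) implies

$$0<\|y^0\|\le\omega^k(2r_{k+1})\le1/k\qquad\text{for every }k\ge1.$$

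This contradiction proves 3°). ∎

**COROLLARY.** For the payoffs of Theorem 2, the complementarity problem (1), (2) has no solution with bounded rates, although for every $\varepsilon>0$ there is a Markov-perfect $\varepsilon$-equilibrium with bounded rates.

**PROOF.** Combine Theorems 1 and 2. ∎

**REMARK 1.** One may allow a player to randomize at the starting instant, by writing the multiplicative property as $M_{s,t}=M_{s,r-}M_{r,t}$. Theorem 2 holds for this convention too. The only change is that, in Proposition 1, 1°), a stop at time $r$ is counted as part of the terminal payoff.

**REMARK 2.** Lemma 4 uses both the Markov property of the rules and the independence of $\xi_1$ and $\xi_2$. Theorem 2 therefore says nothing against equilibria which depend on the past or on a public signal. The construction also uses points where $g_i=G_i$, as the order assumption of [5], [7] permits. We leave open whether an equilibrium must exist when $G_i-g_i$ is bounded below by a positive constant.
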